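# Conformal Prediction with Cellwise Outliers under Arbitrary Detection: A Transplant Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction loses its coverage guarantee when some cells of the test feature are replaced by outliers. Peng et al. (2025) recover coverage $1-2\alpha$ by detecting and imputing those cells, provided that the detector judges each cell in isolation and misses no outlier. This paper raises the guarantee to $1-\alpha$, removes the first condition, and replaces the second by a budget $r$ on the number of missed cells. Our method, `TDI-CP`, copies suspected test cells into the calibration features before running the detector. For Lipschitz models, its excess length over an oracle is controlled by the number of detection errors. The method searches over contamination patterns, and we prove that an exponential search is unavoidable for black-box detectors and models. In the Gaussian linear model, we determine exactly which budgets are compatible with oracle length. For $d$ coefficients of size $d^{-1/2}$, the condition is $r=o(\sqrt d)$.

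## 1. Introduction

A deployed prediction model often receives inputs with a few wrong entries, for instance after a sensor fails or a value is mistyped. Conformal prediction (Vovk et al., 2005) equips any fitted model with a prediction interval (PI) that has finite-sample coverage. It requires the test point to be exchangeable with the calibration data, and such errors violate this requirement.

We work in the model of Peng et al. (2025). Let $N=n+1$, and let $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\in[N]$, be exchangeable. The first $n$ pairs form the calibration set. In place of $X_N$ we observe

$$
\tilde X_j=\begin{cases}X_{N,j},&j\notin\mathcal O^*,\\ Z_j,&j\in\mathcal O^*.\end{cases}\tag{1}
$$

The locations $\mathcal O^*\subseteq[d]$ and the values $Z$ are unknown and arbitrary, and $(\mathcal O^*,Z)$ is independent of the $N$ pairs. The goal is a PI for $Y_N$ with coverage $1-\alpha$.

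Peng et al. flag suspicious cells, impute them, and mask the calibration features accordingly. Their main result (Theorem 4.4) gives coverage $1-2\alpha$ for the method `JDI-CP` under two assumptions. Detection must be *sure*, meaning that every outlier is flagged. It must also be *isolated*, meaning that the flag of a cell depends on that cell alone. Both assumptions are restrictive. The DDC detector used in most of their experiments exploits correlations between cells, and it misses about one percent of the outliers in several of their simulations.

Our starting point is that the outlier values are visible in $\tilde X$, although their locations are not known. Writing these values into the same cells of every calibration feature restores exchangeability, and any detector then acts symmetrically on all $N$ points. We call this operation a *transplant*. We perform it for each plausible set of locations and use the largest resulting residual quantile.

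The contributions are as follows.

1. `TDI-CP` has finite-sample coverage $1-\alpha$ for every detector, imputation rule and model, when at most $r$ outliers are missed (Theorem 4.1). Its excess length has the optimal worst-case order for Lipschitz models (Theorem 4.2 and Proposition 4.3). In the setting of Peng et al., a variant is always contained in the `JDI-CP` interval with the same guarantee (Theorem 4.4).
2. Without isolation, the coverage of `JDI-CP` can be arbitrarily close to zero. More generally, with $k$ flagged cells and large $d$, any valid and informative black-box method needs $\Omega(2^k)$ evaluations. For $r=0$, `TDI-CP` uses $O(n2^k)$ (Section 5).
3. In the Gaussian linear model, we give a necessary and sufficient condition for tolerating $r$ missed outliers at no asymptotic cost in length. `TDI-CP` attains oracle length whenever it holds (Theorem 6.1).

## 2. Related work

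**Cellwise outliers.** The cellwise model is due to Alqallaf et al. (2009) and DDC to Rousseeuw and Van den Bossche (2018). Hubert et al. (2026) survey the area. The closest work is Peng et al. (2025), whose framework and oracle benchmark we adopt. For non-isolated detectors, their Theorem 5.1 keeps sure detection, restricts the model and the imputation rule, and subtracts unobservable terms from the coverage. Their conservative variant `C-JDI` reaches $1-\alpha$ under both assumptions. It masks every cell flagged anywhere in the calibration set, so it may discard all features as $n$ grows.

**Pairwise comparisons and missing data.** The factor two in `JDI-CP` comes from the jackknife+ tournament argument of Barber et al. (2021), which we also use in Theorem 4.4. It reappears for missing covariates (Zaffran et al., 2024) and for approximate full conformal prediction (Bhattacharyya et al., 2026). A recent preprint (arXiv:2612.13491) obtains $1-\alpha$ for the jackknife+ by randomizing its threshold. These arguments need an exchangeable array of pairwise scores, which `JDI-CP` can lose once either assumption fails. Mask-conditional methods (Fan et al., 2026) treat masks that are observed.

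**Conformal prediction under perturbed features.** Gendler et al. (2022) bound the change of a smoothed score under perturbations of known radius. Li (2026) perturbs the calibration set with a known mechanism, or discards a known set of vulnerable features. In (1), neither the size, the law nor the location of the perturbation is known.

**Nuisance parameters and lower bounds.** Maximizing over plausible values of a nuisance parameter follows Berger and Boos (1994). Overwriting columns of a reference sample is familiar from partial dependence plots (Friedman, 2001). Hiding bad behavior at inputs that a procedure is unlikely to query is a standard device, used for stability testing by Kim and Barber (2023). Section 6 uses the second-moment method for sparse mixtures; see Collier et al. (2017) for a related transition at $\sqrt d$.

## 3. Problem setup and oracle approach

The model $\hat\mu$, the detector and the imputation rule are fitted on independent training data and treated as fixed measurable maps. Let $\alpha\in(0,1)$ and $\ell=\lfloor\alpha N\rfloor\ge1$. We write $v_{[j]}$ for the $j$th largest of $v_1,\dots,v_n$, with $v_{[0]}=\infty$. The length of a set is its Lebesgue measure, $\operatorname{Leb}$. The symbols $\binom{a}{\le b}$ and $\binom{a}{<b}$ denote partial sums of binomial coefficients.

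### 3.1 Detection and imputation

A detector is any map $\mathbf D$ from $\mathbb R^d$ to subsets of $[d]$, and we put $\tilde{\mathcal O}=\mathbf D(\tilde X)$. The imputed vector $\mathbf I(x,M)$ keeps the cells outside $M$ and fills the others using only the kept cells. The prediction after cleaning is

$$f(x)=\hat\mu\big(\mathbf I(x,\mathbf D(x))\big).$$

We compare with three methods of Peng et al. Their oracle `Baseline` knows $\mathcal O^*$ and returns

$$\hat\mu(\mathbf I(\tilde X,\mathcal O^*))\pm R^{\rm B}_{[\ell]},\qquad R_i^{\rm B}=|Y_i-\hat\mu(\mathbf I(X_i,\mathcal O^*))|.$$

For the other two, let $M_i=\tilde{\mathcal O}\cup\mathbf D(X_i)$, $\mu_i=\hat\mu(\mathbf I(\tilde X,M_i))$ and $R_i=|Y_i-\hat\mu(\mathbf I(X_i,M_i))|$. Then `PDI-CP` returns $f(\tilde X)\pm R_{[\ell]}$. With the usual jackknife+ rounding, `JDI-CP` returns

$$\hat C^{\rm JDI}_\alpha=\big[-(R-\mu)_{[\ell]},\ (R+\mu)_{[\ell]}\big].$$

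### 3.2 Oracle transplant

For $S\subseteq[d]$ and $i\le n$, define the transplanted feature

$$X^S_{i,j}=\begin{cases}X_{i,j},&j\notin S,\\ \tilde X_j,&j\in S,\end{cases}$$

and set $X_N^S=\tilde X$. All these vectors can be computed from the observations.

**Lemma 3.1.** *Given $(\mathcal O^*,Z)$, the pairs $(X_i^{\mathcal O^*},Y_i)$, $i\in[N]$, are exchangeable.*

An oracle that knows $\mathcal O^*$ can therefore apply split conformal prediction to $f$ on the transplanted data. Missed outliers, and false flags caused by outliers, then occur in the calibration set with the same law as at the test point.

### 3.3 Tightness of the factor two

A sharper analysis of `JDI-CP` cannot improve its guarantee, even under the original assumptions.

**Proposition 3.2.** *Let $0<\theta<2\alpha<1$. There are i.i.d. data with $\mathcal O^*=\emptyset$, an isolated detector and a model such that, under imputation by the population mean,*

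$$\limsup_{n\to\infty}\mathbb P\{Y_N\in\hat C_\alpha^{\rm JDI}\}\le1-\theta.$$

The example encodes a regular tournament in the masks, in the spirit of the worst case of Barber et al. (2021). All proofs are in Appendix A.

## 4. Transplant conformal prediction

Fix a budget $r\ge0$ for missed cells. The *candidates* for $\mathcal O^*$ are

$$\mathcal S=\{S\subseteq[d]:|S\setminus\tilde{\mathcal O}|\le r\}.$$

This section gives two methods that search over $\mathcal S$.

### 4.1 Transplant detection-imputation

The first method has an integer parameter $0\le h<\ell$. It discards a candidate if that candidate implies unusually many detection errors at the test point. For $h=0$, nothing is discarded.

> **Algorithm 1: `TDI-CP`**
>
> For each $S\in\mathcal S$:
>
> 1. Call $i\in[N]$ *active* if $|S\setminus\mathbf D(X_i^S)|\le r$. Set $e_i^S=|S\triangle\mathbf D(X_i^S)|$ for active $i$, and $e_i^S=0$ otherwise.
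> 2. Let $b_S$ be the $(h+1)$th largest of $e_1^S,\dots,e_N^S$. *Retain* $S$ if $e_N^S\le b_S$.
> 3. For $i\le n$, set
> $$V_i^S=\begin{cases}0,&i\text{ is inactive},\\ \infty,&e_i^S>b_S,\\ |Y_i-f(X_i^S)|,&\text{otherwise}.\end{cases}$$
>
> Let $\hat q$ be the maximum of $V^S_{[\ell]}$ over retained $S$, or $0$ if none is retained.
>
> **Output:** $\hat C^{\rm TDI}=f(\tilde X)\pm\hat q$.

At most $h<\ell$ scores are infinite for each $S$, so the interval is always bounded.

**Theorem 4.1.** *For every $\mathbf D$, $\mathbf I$ and $\hat\mu$,*

$$\mathbb P\big\{Y_N\notin\hat C^{\rm TDI},\ |\mathcal O^*\setminus\tilde{\mathcal O}|\le r\ \big|\ \mathcal O^*,Z\big\}\le\alpha.\tag{2}$$

*Consequently,*

$$\mathbb P\{Y_N\in\hat C^{\rm TDI}\}\ge1-\alpha-\mathbb P\{|\mathcal O^*\setminus\tilde{\mathcal O}|>r\}.$$

With $r=0$, sure detection alone gives coverage $1-\alpha$. With $r\ge|\mathcal O^*|$, coverage $1-\alpha$ holds with no assumption on the detector.

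If $k=|\tilde{\mathcal O}|$, the algorithm makes $O(n|\mathcal S|)$ evaluations of $\mathbf D$ and $\hat\mu$, where $|\mathcal S|=2^k\binom{d-k}{\le r}$. For example, if $r=0$ and each of 15 cells is flagged independently with probability $0.15$, there are about eight candidates on average. The proof uses only the candidate $\mathcal O^*$, so a smaller family can be searched at the additional risk that it omits $\mathcal O^*$.

### 4.2 Length of the interval

Coverage alone could also be obtained from the union of the `Baseline` intervals over all candidates. That union passes flagged outliers to $\hat\mu$, so its diameter can grow with their size. The excess length of `TDI-CP` is instead governed by detection errors.

**Theorem 4.2.** *Let $\mathbf I$ impute a fixed vector $\bar x$, and let $|\hat\mu(x)-\hat\mu(x')|\le L\|x-x'\|_1$. Suppose that $\|X_i-\bar x\|_\infty\le\rho$ for $i\le n$, and that $\mathbf D$ flags every cell with $|x_j-\bar x_j|>\rho$. Let $h\ge1$. Suppose that, for each $S\in\mathcal S$, fewer than $h$ calibration indices have $|\mathbf D(X_i^S)\setminus S|>s$. Then*

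$$\hat q\le R^{\rm B}_{[\ell-h]}+L\rho\,\big(2r+2s+|\tilde{\mathcal O}\triangle\mathcal O^*|\big).$$

The bound is deterministic and allows non-isolated detectors. The algorithm does not need to know $L$, $\rho$ or $s$. For an error-free detector with $r=0$ and $h=1$, it loses at most one order statistic relative to the oracle. The order $L\rho(r+s)$ cannot be improved in general.

**Proposition 4.3.** *Let $1\le r+s\le d$. There are a distribution, a detector and a model satisfying the conditions of Theorem 4.2 with the following properties when $\mathcal O^*=\emptyset$. `Baseline` has length zero and `TDI-CP` has length at most $6L\rho(r+s)$. Every method with coverage $1-\alpha$ under all contaminations with at most $r$ missed cells has expected length at least $2(1-\alpha)L\rho(r+s)$.*

### 4.3 Transplant joint detection-imputation

The second method admits a direct comparison with `JDI-CP`. For a candidate $S$ and a trial label $y$, substitute $y$ for $Y_N$ and define, for $u,v\in[N]$,

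$$a_{uv}^S=\Big|Y_u-\hat\mu\Big(\mathbf I\big(X_u^S,\ \mathbf D(X_u^S)\cup\mathbf D(X_v^S)\big)\Big)\Big|,\qquad G_u^S(y)=\#\{v:a_{uv}^S>a_{vu}^S\}.$$

Thus $G_u^S(y)$ is the number of pairwise comparisons won by $u$. Ranking these counts gives

$$\hat C^{\rm TJDI}=\bigcup_{S\in\mathcal S}\big\{y:G_N^S(y)\le G^S_{[\ell]}(y)\big\}.$$

**Theorem 4.4.** *The set $\hat C^{\rm TJDI}$ satisfies (2) for every $\mathbf D$, $\mathbf I$ and $\hat\mu$. If $\mathbf D$ is isolated and $r=0$, then on every data set*

$$\hat C^{\rm TJDI}\subseteq\hat C^{\rm JDI}_{\alpha/2}.$$

By Proposition 3.2, `JDI-CP` needs nominal level $\alpha/2$ to guarantee $1-\alpha$. The inclusion can be strict. For a detector that flags nothing, its two sides are the split conformal intervals at levels $\alpha$ and $\alpha/2$.

## 5. Computational analysis beyond isolated detection

Under sure and isolated detection, `JDI-CP` needs only $3n+1$ evaluations. We now show that the larger cost of `TDI-CP` is inherent once these assumptions are removed.

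An *instance* consists of a law for i.i.d. data with labels in $[0,1]$, a fixed contamination, a detector and a model. Imputation is by zero. The instance has *type $(k,r)$* if $|\tilde{\mathcal O}|=k$ and $|\mathcal O^*\setminus\tilde{\mathcal O}|\le r$ almost surely. Such an instance is *easy* if, almost surely, $\tilde{\mathcal O}=\mathcal O^*$ and each of `Baseline`, `PDI-CP`, `JDI-CP` and `TDI-CP` returns $\{Y_N\}$.

A *$Q$-query method* receives the calibration set and $\tilde X$, and it may be randomized. Whenever $|\tilde{\mathcal O}|=k$, it evaluates $(\mathbf D,\hat\mu)$ at no more than $Q$ adaptively chosen points. It has no other access to these maps.

**Theorem 5.1.** *Let $m=k+2r$ and $d>2m$. For integers $K,t\ge1$, put*

$$\varepsilon=\frac nK+Q\,\frac{\binom{k}{<t}\binom mr}{2^k\binom{d-k}{r}}+QK\binom mt\Big(\frac{k}{d-m}\Big)^t.\tag{3}$$

*If a $Q$-query method has coverage at least $p$ on every instance of type $(k,r)$, then its expected length is at least $p-\varepsilon$ on some easy instance.*

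Expected length $1-\alpha$ is attainable without data, by returning $[0,1]$ with probability $1-\alpha$ and the empty set otherwise. Fix $\delta>0$. Call a method *informative* if its expected length is below $1-\alpha-3\delta$ on every easy instance. Call it *valid* if it has coverage $1-\alpha$ on every instance of type $(k,r)$.

**Corollary 5.2.**

1. *Fix $n,k,r$. For all large $d$, a valid and informative method needs*
$$Q>\frac{\delta\,2^k\binom{d-k}{r}}{\binom{k}{\le r}\binom{k+2r}{r}}.$$
*For $r=0$, this reads $Q>\delta2^k$.*
2. *If $r=0$, $d=k^2$ and $n\le2^k$, such a method needs $Q\ge2^{(1-o(1))k}$ as $k\to\infty$.*
3. *For every $n$ and $\alpha$ with $\ell\ge1$, the coverage of `PDI-CP` and of `JDI-CP` has infimum zero over instances with sure detection.*

For fixed $r$, part 1 matches the cost of `TDI-CP` up to a factor $n$ and a polynomial in $k$. Part 2 rules out methods whose cost is polynomial in $n$ and $d$. Isolation is thus unnecessary for coverage, but it has an exponential effect on computation.

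## 6. Length analysis beyond sure detection

Theorem 3.5 of Peng et al. shows that an arbitrarily large unflagged outlier can force an arbitrarily wide PI. Usual detectors, however, miss only outliers of moderate size. We determine how many of these can be tolerated in the Gaussian linear model, which is Setting A of their simulations.

Let the data be i.i.d. with

$$X\sim\mathcal N(0,I_d),\qquad Y=\beta^\top X+\eta,\qquad \|\beta\|_2\le1,$$

where $\eta\sim\mathcal N(0,1)$ is independent of $X$. The level $\alpha$ is fixed. The quantities $d$, $\beta$ and $r\ge1$ may depend on $n$, with $d=o(n)$. The fitted model is $\hat\mu(x)=\hat\beta^\top x$, with $\|\hat\beta-\beta\|_2\to0$.

Let $q_\alpha$ be the $(1-\alpha/2)$ quantile of $\mathcal N(0,1)$. With $\beta$ and $\mathcal O^*$ known, the shortest PI has half-length

$$q^*=q_\alpha\sqrt{1+\|\beta_{\mathcal O^*}\|_2^2}.$$

**Theorem 6.1.** *Consider the condition*

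$$\sum_{j=1}^d\beta_j^2\,\mathbf 1\{r|\beta_j|>\epsilon\}\longrightarrow0\quad\text{for every }\epsilon>0.\tag{4}$$

1. *If (4) holds, there is an explicit detector, depending only on $(\hat\beta,r,n)$, for which `TDI-CP` with $h=0$ and zero imputation satisfies $\hat q\le q^*+o_P(1)$ along every deterministic sequence of contaminations.*
2. *If (4) fails, no method has both coverage $1-\alpha$ under all contaminations of at most $r$ cells and length at most $2q_\alpha+o_P(1)$ when $\mathcal O^*=\emptyset$. This holds even if $\beta$ is known.*

Part 1 places no limit on the number or size of the detected outliers. Part 2 applies whatever detector is used. If $|\beta_j|=d^{-1/2}$ for all $j$, then (4) is equivalent to $r=o(\sqrt d)$.

## 7. Conclusion

Transplanting suspected cells into the calibration set gives finite-sample coverage $1-\alpha$ with an arbitrary detector and a budget of missed outliers. The lower bounds show that the costs in computation and length cannot be avoided in general.

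The results are theoretical, and we report no experiments. The transplant argument uses the independence of the outlier values assumed in (1). The search is practical only for small $k$ and $r$. Whether the structure of a specific detector such as DDC permits a polynomial-time method remains open.

## References

- Alqallaf, F., Van Aelst, S., Yohai, V. J., and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37.
- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.
- Bhattacharyya, A., Zhang, B., and Barber, R. F. (2026). Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.
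- Collier, O., Comminges, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.
- Fan, J., Park, J., Vo, T. P. T., and Brunel, N. (2026). Mask-conditional conformal prediction: valid uncertainty for all missing data mechanisms. *AISTATS*.
- Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.
- Gendler, A., Weng, T.-W., Daniel, L., and Romano, Y. (2022). Adversarially robust conformal prediction. *ICLR*.
- Hubert, M., Raymaekers, J., and Rousseeuw, P. J. (2026). Cellwise outliers. arXiv:2604.14182.
- *Jackknife+: new insights, extensions and merging* (2026). arXiv:2612.13491.
- Kim, B. and Barber, R. F. (2023). Black-box tests for algorithmic stability. *Inf. Inference* 12.
- Li, Z. (2026). Robust conformal intrusion detection via traffic-aware calibration and attack-orbit invariance. arXiv:2609.19241.
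- Peng, Q., Bao, Y., Ren, H., Wang, Z., and Zou, C. (2025). Conformal prediction with cellwise outliers: a detect-then-impute approach. *ICML*. arXiv:2505.04986.
- Rousseeuw, P. J. and Van den Bossche, W. (2018). Detecting deviating data cells. *Technometrics* 60.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Zaffran, M., Josse, J., Romano, Y., and Dieuleveut, A. (2024). Predictive uncertainty quantification with missing covariates. arXiv:2405.15641.

## A. Technical proofs

We use the standard rank bound: if $V_1,\dots,V_N\in[0,\infty]$ are exchangeable, then

$$\mathbb P\{V_N>V_{[\ell]}\}\le\ell/N\le\alpha.\tag{5}$$

Indeed, at most $\ell$ indices $u$ have fewer than $\ell$ other indices $v$ with $V_v\ge V_u$. Each index has this property with the same probability.

### A.1 Proof of Lemma 3.1

Condition on $(\mathcal O^*,Z)$. By independence, the clean pairs remain exchangeable. For every $i\in[N]$, including $i=N$, the vector $X_i^{\mathcal O^*}$ is obtained from $X_i$ by writing $Z_j$ into each cell $j\in\mathcal O^*$. Applying one fixed map to every pair preserves exchangeability. ∎

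### A.2 Proof of Proposition 3.2

Choose an odd $g$ with $\theta(g+1)/(2g)<\alpha$. Take a tournament on $[g]$ in which every vertex beats $(g-1)/2$ others.

Let $d=g+1$ and $Y=0$. With probability $1-\theta$, a point has type $0$ and $X=0$. With probability $\theta/g$ each, it has type $c\in[g]$. In that case its $c$th cell is $1$, its last cell is $c$, and its other cells are $0$.

Let $\mathbf D(x)=\{j\le g:x_j>1/2\}$. A masked cell is imputed by $\theta/g\ne0$. Set $\hat\mu(x)=1$ if $x_{g+1}=c$ for some $c\in[g]$ and $x_j=0$ for every $j$ that beats $c$. Set $\hat\mu(x)=0$ otherwise.

Suppose the test point has type $c\ne0$. If calibration point $i$ has type $0$ or a type beaten by $c$, then $\mu_i=1$ and $R_i=0$. The remaining types have total probability $\theta(g+1)/(2g)<\alpha$. With probability tending to one, fewer than $\ell$ of the values $\mu_i-R_i$ therefore differ from $1$. The lower endpoint of $\hat C^{\rm JDI}_\alpha$ is then $1$, and $Y_N=0$ is not covered. The test point has nonzero type with probability $\theta$. ∎

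### A.3 Proof of Theorem 4.1

Condition on $(\mathcal O^*,Z)$ and take $S=\mathcal O^*$, whether or not it is a candidate. Define $V_1^S,\dots,V_N^S$ by the rules of Algorithm 1, using the true label $Y_N$. The threshold $b_S$ is symmetric in the $N$ transplanted features. By Lemma 3.1 the scores are exchangeable, so (5) gives $\mathbb P\{V_N^S>V_{[\ell]}^S\}\le\alpha$.

Suppose that $|\mathcal O^*\setminus\tilde{\mathcal O}|\le r$ and $V_N^S\le V_{[\ell]}^S$. Then $S\in\mathcal S$ and index $N$ is active. At most $h<\ell$ indices have $e_i^S>b_S$, so $V_{[\ell]}^S$ is finite. Hence $V_N^S$ is finite, which means that $S$ is retained. It follows that

$$|Y_N-f(\tilde X)|=V_N^S\le V_{[\ell]}^S\le\hat q.$$

This proves (2). The second claim follows by a union bound. ∎

### A.4 Proof of Theorem 4.2

If no candidate is retained, then $\hat q=0$. Otherwise fix a retained $S$. Every index satisfies $e_i^S\le r+|\mathbf D(X_i^S)\setminus S|$. Thus $e_i^S>r+s$ holds for at most $h-1$ calibration indices, and for at most $h$ indices in $[N]$. Hence $b_S\le r+s$, and

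$$|S\triangle\tilde{\mathcal O}|=e_N^S\le r+s.$$

Let $i\le n$ be active with a finite score. The vectors $\mathbf I(X_i^S,\mathbf D(X_i^S))$ and $\mathbf I(X_i,S)$ differ only on $S\triangle\mathbf D(X_i^S)$, which has at most $r+s$ elements. In each such cell, one vector equals $\bar x_j$. The other holds either a clean calibration value or an unflagged value, so the difference is at most $\rho$.

Likewise, $\mathbf I(X_i,S)$ and $\mathbf I(X_i,\mathcal O^*)$ differ by at most $\rho$ in each cell of $S\triangle\mathcal O^*$ and agree elsewhere. This set has at most $r+s+|\tilde{\mathcal O}\triangle\mathcal O^*|$ elements. The Lipschitz condition gives

$$V_i^S\le R_i^{\rm B}+\kappa,\qquad \kappa=L\rho\big(2r+2s+|\tilde{\mathcal O}\triangle\mathcal O^*|\big).$$

This also holds for inactive $i$, so it fails for at most $h$ indices. At most $h+(\ell-h-1)=\ell-1$ scores can therefore exceed $R^{\rm B}_{[\ell-h]}+\kappa$. Maximizing over retained $S$ completes the proof. ∎

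### A.5 Proof of Proposition 4.3

Let $U$ be uniform on $[-\rho,\rho]$. Let the first $r+s$ cells of $X$ equal $U$ and the others equal zero. Take

$$\bar x=0,\qquad \hat\mu(x)=L\sum_{j\le r+s}x_j,\qquad Y=\hat\mu(X),\qquad \mathbf D(x)=[s]\cup\{j:|x_j|>\rho\}.$$

When $\mathcal O^*=\emptyset$, all $R_i^{\rm B}$ vanish and $|\tilde{\mathcal O}|=s$. Theorem 4.2 gives $2\hat q\le6L\rho(r+s)$.

Now contaminate $\mathcal O^*=[r+s]$ with an independent copy $Z$ of $X$. Exactly $r$ cells are missed. The label $Y_N$ is independent of all observations and uniform on an interval of length $2L\rho(r+s)$. Coverage $1-\alpha$ therefore forces expected length at least $2(1-\alpha)L\rho(r+s)$. The observations have the same law as without contamination, so the bound also holds when $\mathcal O^*=\emptyset$. ∎

### A.6 Proof of Theorem 4.4

For $S=\mathcal O^*$ and $y=Y_N$, the counts $G_1^S,\dots,G_N^S$ are conditionally exchangeable by Lemma 3.1. Thus (2) follows from (5).

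Let $\mathbf D$ be isolated and $S\subseteq\tilde{\mathcal O}$. Then $\mathbf D(X_i^S)=S\cup\mathbf D(X_i)$. The mask for the pair $(i,N)$ is therefore $M_i$, which contains all transplanted cells. Hence

$$a^S_{Ni}=|y-\mu_i|,\qquad a^S_{iN}=R_i.$$

Put $\ell'=\lfloor\alpha N/2\rfloor$, so that $2\ell'\le\ell$. If $\ell'=0$, then $\hat C^{\rm JDI}_{\alpha/2}=\mathbb R$. Otherwise take $y\notin\hat C^{\rm JDI}_{\alpha/2}$. Index $N$ then fails to win at most $\ell'-1$ of its $n$ comparisons.

Suppose that $G_N^S(y)\le G^S_{[\ell]}(y)$. Then there are $\ell+1$ indices that each fail to win at most $\ell'-1$ comparisons. In every pair of them, at least one fails to win, so

$$\binom{\ell+1}{2}\le(\ell+1)(\ell'-1).$$

This gives $\ell\le2\ell'-2$, a contradiction. Thus every candidate rejects $y$. ∎

### A.7 Proof of Theorem 5.1

We construct two random instances that a $Q$-query method can rarely distinguish. Write $\Delta(x,w)=\{j:x_j\ne w_j\}$. The *answer* at $x$ is $(\mathbf D(x),\hat\mu(x))$, and $\bot$ denotes the answer $([d],0)$.

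Draw $w_1,\dots,w_K,z$ uniformly from $[-1,1]^d$ and $y_1,\dots,y_K,y'_1,\dots,y'_K$ uniformly from $[0,1]$, all independently. In both instances, the data law is uniform on $\{(w_c,y_c):c\in[K]\}$ and the outlier values are $z$. Almost surely, any two of the drawn vectors differ in every cell. Since $d>2m$, each $x$ satisfies $|\Delta(x,w_c)|\le m$ for at most one $c$.

**Step 1: the easy instance.** Let $\mathcal O^*$ be a uniform $k$-subset of $[d]$. The answer at $x$ is $(\Delta(x,w_c),y_c)$ if $|\Delta(x,w_c)|\le k+r$ for some $c$, and $\bot$ otherwise.

Then $\tilde{\mathcal O}=\mathcal O^*$. Each of the four methods evaluates $\hat\mu$ only at points that differ from the corresponding clean feature in at most $k+r$ cells. All their predictions are exact, so the instance is easy.

**Step 2: the hard instance.** Consider a uniform $k$-set $M$, a uniformly chosen subset $U\subseteq M$, and a uniform $r$-set $T\subseteq[d]\setminus M$, with $U$ and $T$ independent given $M$. Draw $(U,T)$ from its marginal law. Given $(U,T)$, draw $H_1,\dots,H_K$ independently and uniformly among the $(k-|U|)$-subsets of $[d]\setminus(U\cup T)$. Put $F_c=U\cup H_c$. By symmetry, each $(F_c,U,T)$ has the law of $(M,U,T)$.

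Set $\mathcal O^*=U\cup T$, and let $\tilde w_c$ be $w_c$ with $z$ written on $\mathcal O^*$. Call $x$ *special for $c$* if

$$\mathcal O^*\subseteq\Delta(x,w_c),\qquad|\Delta(x,w_c)|\le m,\qquad|\Delta(x,w_c)\cap H_{c'}|<t\ \text{ for all }c'\ne c.$$

At such a point, the answer is $(F_c\cup\Delta(x,\tilde w_c),y_c')$ if $|\Delta(x,\tilde w_c)\setminus F_c|\le r$, and $\bot$ otherwise. At all other points, the answer is as in Step 1.

The point $\tilde w_c$ is special for $c$ and has answer $(F_c,y_c')$. The instance therefore has type $(k,r)$.

**Step 3: a common simulation.** Let $c_1,\dots,c_N$ be the indices of the sampled points. The event $\mathcal E=\{c_N\notin\{c_1,\dots,c_n\}\}$ has the same probability in both experiments, and this is at least $1-n/K$. Condition on $\mathcal E$ until Step 5.

Let $\Xi$ consist of the calibration set, $\tilde X$, the answer $(\tilde{\mathcal O},\hat y)$ at $\tilde X$, and the random seed of the method. In both experiments, $\tilde X$, $\tilde{\mathcal O}$ and $\hat y$ are uniform, mutually independent, and independent of the calibration set. Hence $\Xi$ has the same law in both.

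In the hard experiment, three further properties hold by construction:

- Given $\Xi$, the pair $(U,T)$ is uniform over its $2^k\binom{d-k}{r}$ possible values.
- Given $\Xi$, $U$, $T$ and the indices, each $H_c$ with $c\ne c_N$ keeps its uniform law.
- The label $Y_N=y_{c_N}$ is uniform and independent of $\Xi$.

Define a simulated answer at $x$, depending only on $\Xi$, by

$$\begin{cases}(\Delta(x,X_i),Y_i),&\text{if }|\Delta(x,X_i)|\le k+r\text{ for some }i\le n,\\ (\tilde{\mathcal O}\cup\Delta(x,\tilde X),\hat y),&\text{if }|\Delta(x,\tilde X)\setminus\tilde{\mathcal O}|\le r,\\ \bot,&\text{otherwise}.\end{cases}$$

The first two cases are disjoint, because $\tilde X$ differs from each $X_i$ in all cells. Run the method with these answers. Its queries and its output $C^{\rm sim}$ are functions of $\Xi$. If the true answers agree with the simulated ones at all these queries, the true output is $C^{\rm sim}$.

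Given the indices and $\mathcal O^*$, the cells of unsampled vectors $w_c$ and the cells of $w_{c_N}$ in $\mathcal O^*$ are continuous and independent of $\Xi$. Almost surely, no simulated query matches any of them. Each such query $x$ therefore differs from every unsampled $w_c$ in all cells, and

$$\Delta(x,w_{c_N})=\mathcal O^*\cup A,\qquad\text{where }A=\Delta(x,\tilde X).\tag{6}$$

In the easy experiment $\mathcal O^*=\tilde{\mathcal O}$, so (6) shows that the true and simulated answers agree almost surely. In particular, the simulated run makes at most $Q$ queries.

**Step 4: disagreement in the hard experiment.** Fix one simulated query $x$. There are three disjoint cases.

*(i) For some $i\le n$, the set $B=\Delta(x,X_i)$ has at most $m$ elements.* The answers agree unless $x$ is special for $c_i$. Since $c_i\ne c_N$, that requires

$$U\cup T\subseteq B\qquad\text{and}\qquad|(B\cap\tilde{\mathcal O})\setminus U|<t.$$

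At most $\binom{k}{<t}$ sets $U$ and $\binom mr$ sets $T$ satisfy these conditions. Given $\Xi$, the probability of disagreement is at most

$$\frac{\binom{k}{<t}\binom mr}{2^k\binom{d-k}{r}}.$$

*(ii) The set $A$ has at most $m$ elements.* Suppose that $|A\cap H_c|<t$ for all $c\ne c_N$. Recall that every $H_c$ is disjoint from $\mathcal O^*$.

If $|\mathcal O^*\cup A|\le m$, then (6) shows that $x$ is special for $c_N$, and the answers agree. If $|\mathcal O^*\cup A|>m$, the true answer is $\bot$. The inclusion

$$\mathcal O^*\cup A\subseteq\tilde{\mathcal O}\cup T\cup(A\setminus\tilde{\mathcal O})$$

then forces $|A\setminus\tilde{\mathcal O}|>r$, so the simulated answer is also $\bot$.

Disagreement thus requires some $H_c$ with $c\ne c_N$ to contain a $t$-subset of $A$. Each $H_c$ is a uniform subset of size at most $k$ in a ground set of size at least $d-m$. By a union bound, the probability is at most $K\binom mt(k/(d-m))^t$.

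*(iii) Neither condition holds.* Then $|\Delta(x,w_c)|>m$ for every $c$, and both answers are $\bot$.

**Step 5: conclusion.** Let $\mathbb P_0$ and $\mathbb P_1$ denote the easy and hard experiments, including the draw of the instance. By Step 3,

$$\mathbb P_1\{Y_N\in C^{\rm sim}\mid\mathcal E\}=\mathbb E_0\big[\operatorname{Leb}(\hat C\cap[0,1])\mid\mathcal E\big].$$

Summing the bounds of Step 4 over the queries and adding $\mathbb P(\mathcal E^c)$ gives

$$p\le\mathbb P_1\{Y_N\in\hat C\}\le\mathbb E_0\operatorname{Leb}(\hat C\cap[0,1])+\varepsilon.$$

Some realization of the easy instance has expected length at least this average. ∎

### A.8 Proof of Corollary 5.2

For part 1, suppose that $Q$ is at most the stated bound. Take $t=r+1$ and $K=\lceil n/\delta\rceil$. The first two terms of (3) are each at most $\delta$. The third is $O(d^r\cdot d^{-r-1})$, so it is at most $\delta$ for large $d$. By Theorem 5.1, a valid method is not informative.

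For part 2, fix $\gamma\in(0,1)$ and suppose that $Q\le2^{(1-\gamma)k}$. Choose $\theta\in(0,1/2)$ with binary entropy $H(\theta)<\gamma$. Take $t=\lceil\theta k\rceil$ and $K=4^k$. Since $\binom{k}{<t}\le2^{H(\theta)k}$,

$$\varepsilon\le2^{-k}+2^{(H(\theta)-\gamma)k}+16^k(k-1)^{-\theta k}\longrightarrow0.$$

For part 3, both methods use at most $3n+1$ queries and have length zero on easy instances. By Theorem 5.1, their worst-case coverage over type $(k,0)$ is at most $\varepsilon$. Let $k\to\infty$ with the parameters of part 2. ∎

### A.9 Proof of Theorem 6.1

#### Part 1

Condition (4) carries over to $\hat\beta$. To see this, let $J=\{j:r|\hat\beta_j|>\epsilon\}$ and $J'=\{j:r|\beta_j|>\epsilon/2\}$. On $J\setminus J'$ we have $|\hat\beta_j|\le2|\hat\beta_j-\beta_j|$. Hence

$$\|\hat\beta_J\|_2\le\|\beta_{J'}\|_2+3\|\hat\beta-\beta\|_2\longrightarrow0.$$

Let $\epsilon_n$ be the smallest $\epsilon\ge1/n$ with $\sum_j\hat\beta_j^2\mathbf 1\{r|\hat\beta_j|>\epsilon\}\le\epsilon$. It exists by right-continuity, and $\epsilon_n\to0$. Define the detector by

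$$A=\{j:r|\hat\beta_j|>\epsilon_n\},\qquad\tau=\epsilon_n^{-1/2},\qquad\mathbf D(x)=A\cup\{j:|x_j|>\tau\}.$$

Condition on $X_N$, which fixes $\tilde X$ and $\mathcal S$. For $S\in\mathcal S$ and $i\le n$,

$$Y_i-f(X_i^S)=\Big(\eta_i+\sum_{j\in S}\beta_jX_{i,j}\Big)+\zeta_i^S,\tag{7}$$

where

$$\zeta_i^S=\sum_{j\notin S}\big(\beta_j-\hat\beta_j\mathbf 1\{j\notin\mathbf D(X_i)\}\big)X_{i,j}-\sum_{j\in S\setminus\tilde{\mathcal O}}\hat\beta_j\tilde X_j.$$

The last sum is at most $r(\epsilon_n/r)\tau=\sqrt{\epsilon_n}$ in absolute value. The first sum has independent symmetric terms, and its $L^2$ norm is at most

$$\|\beta-\hat\beta\|_2+\|\hat\beta_A\|_2+\|\hat\beta\|_2\big(\mathbb E\,\eta^2\mathbf 1\{|\eta|>\tau\}\big)^{1/2}\longrightarrow0.$$

Thus $\zeta_i^S\to0$ in $L^2$, uniformly in $S$ and $X_N$.

The bracket in (7) is centered Gaussian with variance $1+\|\beta_S\|_2^2$. A cell of $S\setminus\mathcal O^*$ lies in $A$, or has $|X_{N,j}|>\tau$, or is one of at most $r$ unflagged cells. Therefore

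$$\max_{S\in\mathcal S}\|\hat\beta_{S\setminus\mathcal O^*}\|_2^2\le\epsilon_n+\sum_j\hat\beta_j^2\mathbf 1\{|X_{N,j}|>\tau\}+\epsilon_n^2=o_P(1).$$

So the variance is at most $1+\|\beta_{\mathcal O^*}\|_2^2+o_P(1)$, uniformly in $S$.

Fix $\delta>0$, and recall that $1\le1+\|\beta_{\mathcal O^*}\|_2^2\le2$. By Chebyshev's inequality for $\zeta_i^S$, there is a constant $\gamma>0$ such that, with probability tending to one,

$$\max_{S\in\mathcal S}\ \mathbb P\big\{|Y_i-f(X_i^S)|>q^*+\delta\ \big|\ X_N\big\}\le\alpha-\gamma.$$

Since $h=0$, each score is at most the corresponding absolute residual. Also $\ell\ge(\alpha-\gamma/2)n$ for large $n$. Hoeffding's inequality and $|\mathcal S|\le2^d$ give

$$\mathbb P\{\hat q>q^*+\delta\}\le o(1)+2^de^{-n\gamma^2/2}\longrightarrow0.$$

#### Part 2

Suppose that such a method exists. Since (4) fails, there are $\epsilon,c>0$ and a subsequence along which

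$$v:=\sum_{j\in J}\beta_j^2\ge c,\qquad J=\{j:r|\beta_j|>\epsilon\}.$$

We work along this subsequence.

**Step 1: the output on clean data.** Let $\Phi$ be the standard Gaussian measure and $\varphi$ its density. Put $I=[-q_\alpha,q_\alpha]$ and $B=\hat C-\beta^\top\tilde X$. Whenever $B$ has finite length,

$$\int_{B\triangle I}|\varphi(x)-\varphi(q_\alpha)|\,dx=1-\alpha-\Phi(B)+\varphi(q_\alpha)\big(\operatorname{Leb}(B)-2q_\alpha\big).\tag{8}$$

Let $\mathbb P_0$ be the law without contamination. The left side of (8) is nonnegative, so the length assumption gives $\Phi(B)\le1-\alpha+o_P(1)$. Coverage gives $\mathbb E_0\Phi(B)\ge1-\alpha$. Since $\Phi(B)$ is bounded, it converges in probability to $1-\alpha$.

The left side of (8) is therefore $o_P(1)$. Its integrand is bounded away from zero outside any neighborhood of $\pm q_\alpha$. Hence

$$\operatorname{Leb}(B\triangle I)\to0\quad\text{in }\mathbb P_0\text{-probability}.\tag{9}$$

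**Step 2: a contamination that is hard to notice.** Fix $\theta\in(0,1)$. Put each $j\in J$ in $\mathcal O^*$ independently with probability $\theta|\beta_j|$. Independently, draw each $Z_j$ from $\mathcal N(0,1)$ conditioned on $\operatorname{sign}(\beta_j)Z_j\ge1$.

Let $W=\sum_{j\in\mathcal O^*}|\beta_j|$. Then $\mathbb EW=\theta v$ and $\mathbb EW^2\le2\theta v$. The Paley–Zygmund inequality gives $\mathbb P\{W\ge\theta v/2\}\ge\theta v/8$. Also $\mathbb E|\mathcal O^*|\le\theta r/\epsilon$, so

$$\mathbb P\{|\mathcal O^*|>r\}\le\frac{\mathbb E[|\mathcal O^*|(|\mathcal O^*|-1)]}{r(r+1)}\le\frac{\theta^2}{\epsilon^2}.$$

Choose $\theta$ so small that $p_0=\theta c/8-\theta^2/\epsilon^2>0$. The event $\{|\mathcal O^*|\le r,\ W\ge\theta c/2\}$ then has probability at least $p_0$. Let $\mathbb P_1$ be the law obtained by conditioning on it. Under $\mathbb P_1$, the contamination is independent of the data and affects at most $r$ cells, so coverage must be at least $1-\alpha$.

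Before conditioning, the cells of $\tilde X$ are independent. The law of $Z_j$ has $\chi^2$-divergence $1/\Phi([1,\infty))-1<6$ from $\mathcal N(0,1)$. The likelihood ratio of $\tilde X$ with respect to $\mathbb P_0$ therefore has second moment at most

$$\prod_{j\in J}(1+6\theta^2\beta_j^2)\le e^6.$$

By Cauchy–Schwarz, every event $F$ determined by the observations and the random seed satisfies $\mathbb P_1(F)\le e^3\sqrt{\mathbb P_0(F)}/p_0$. Thus (9) also holds under $\mathbb P_1$.

**Step 3: loss of coverage.** Under $\mathbb P_1$,

$$Y_N-\beta^\top\tilde X=\eta_N-\xi,\qquad \xi=\sum_{j\in\mathcal O^*}\beta_j(Z_j-X_{N,j}),$$

and $\eta_N$ is independent of $(B,\xi)$. We have $\sum_{j\in\mathcal O^*}\beta_jZ_j\ge W\ge\theta c/2$. Given $(\mathcal O^*,Z)$, the sum $\sum_{j\in\mathcal O^*}\beta_jX_{N,j}$ is symmetric. Hence $\mathbb P_1\{\xi\ge\theta c/2\}\ge1/2$.

The function $x\mapsto\Phi(I+x)$ is strictly decreasing in $|x|$. By (9) under $\mathbb P_1$,

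$$\mathbb P_1\{Y_N\in\hat C\}=\mathbb E_1\Phi(B+\xi)\le\frac{1-\alpha}{2}+\frac{\Phi(I+\theta c/2)}{2}+o(1).$$

The right side is eventually below $1-\alpha$, a contradiction. ∎
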